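# Least Squares with a Non-identically Distributed Design: the Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract** For independent covariates $X_i\sim\mu_i$, the usual risk bounds for projection estimators involve the $\mu_i$ only through their average $\mu$. We ask whether such a design is really as good as an i.i.d. sample from $\mu$, as it is for estimating a mean. It is not: at the same sample size $n$, the variance can tend to zero for the i.i.d. design and exceed any given power of $n$ for the other one. We then determine the price of heterogeneity. Suppose that $N$ i.i.d. points control the $\mu$-norm by the empirical norm on a $D$-dimensional space, with constant $\Lambda$. Every independent design with average $\mu$ does so with constant $O(\Lambda)$ once $n\gtrsim N\min(\Lambda,\sqrt D)$, and this threshold is sharp. Below it the loss increases in steps: when $n/N$ lies between $D^{1/(2k+2)}$ and $D^{1/(2k)}$, up to constants, the worst constant grows exactly like $\Lambda^{k+1}$. The upper bounds require only square integrability, and the threshold $\sqrt D$ is attained by the tensorized Hermite basis.

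**Keywords** nonparametric regression · projection estimator · random Gram matrix · stratified sampling · Hermite basis

## 1 Introduction

Our setting is the regression model
$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The covariates $X_i$ are independent, with values in a measurable space $A$ and with laws $\mu_i$. The errors are i.i.d., centered, of variance $\sigma^2$, and independent of the covariates. The function $b$ is estimated by least squares on a linear space $S$ of dimension $D$, and the error is measured in $\mathrm L^2(\mu)$, where $\mu:=\frac1n\sum_i\mu_i$.

This is the framework of Dussap (2023), who extends the work of Baraud (2002) and of Comte and Genon-Catalot (2020) to non-compact multivariate domains and to covariates with different laws. The central quantity is the *stability constant*
$$K_n^\mu:=\sup_{t\in S\setminus\{0\}}\frac{\|t\|_\mu^2}{\|t\|_n^2},\qquad \|t\|_n^2:=\frac1n\sum_{i=1}^nt(X_i)^2 .$$
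Following Cohen et al (2013), Proposition 3 of Dussap (2023) controls it with the matrix Chernoff inequality of Tropp (2012):
$$\mathbb P[K_n^\mu>2]\le D\exp\big(-c\,n/K_\mu^\infty\big),\qquad K_\mu^\infty:=\sup_{t\in S\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|_\mu^2}.\tag{1}$$
This bound is the same for all designs with average $\mu$. Is this a property of least squares, or only of the Chernoff method? More precisely, *if $N$ i.i.d. points from $\mu$ give a stable estimator, how large must an arbitrary independent design with average $\mu$ be to do as well?*

Earlier comparisons suggest that heterogeneity should cost nothing. Hoeffding (1956) showed that a sum of independent Bernoulli variables with a given mean is most dispersed in the i.i.d. case. Proportional stratification never increases the variance of a Monte Carlo mean. Goldstein et al (2011) obtain stronger stochastic comparisons, and Kiderlen and Pausinger (2021) treat discrepancy. Recently, Kontorovich (2026) proved that averaging the factors of two product measures increases their total variation distance by at most a universal factor.

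For Gram matrices, Koltchinskii and Mendelson (2015), Oliveira (2016) and Mourtada (2022) go beyond (1) for i.i.d. designs, under moment or small-ball conditions. These are sufficient conditions for stability, and they do not compare two designs. The only assumption-free comparison we know is the birthday argument, which extracts $N$ nearly i.i.d. points from the design when $n\gg N^2$.

We show that the right threshold is $N\min(\Lambda,\sqrt D)$, where $\Lambda$ is the i.i.d. stability constant (Theorems 1 and 3). Since stability forces $N\ge D$, this is at most $N^{3/2}$. Below the threshold, heterogeneity can be very harmful, and for every estimator (Corollary 1). We also find the exact power of $\Lambda$ that is lost. It changes each time $n/N$ crosses one of the scales $D^{1/2},D^{1/4},D^{1/6},\dots$ (Theorem 2 and Corollary 2).

*Outline of the paper* Section 2 relates stability to the risk. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the Hermite basis. Section 6 lists what remains open. The proofs are in Section 7.

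*Notations*

- $\mathbb E_X$ is the expectation given the design, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semi-definite order.
- $Z_1,Z_2,\dots$ are i.i.d. with law $\mu$. A tilde marks a quantity computed from $Z_1,\dots,Z_N$.
- $r:=n/N$ is the oversampling ratio.

## 2 Projection estimator

We assume only that $\|\cdot\|_\mu$ is a finite norm on $S$. Let $\psi=(\psi_1,\dots,\psi_D)^\top$ be a $\mu$-orthonormal basis of $S$, and set
$$\widehat H:=\frac1n\sum_{i=1}^n\psi(X_i)\psi(X_i)^\top,\qquad \widetilde H_N:=\frac1N\sum_{l=1}^N\psi(Z_l)\psi(Z_l)^\top .$$
Both matrices have expectation $I$. We have $K_n^\mu=1/\lambda_{\min}(\widehat H)$ and $\widetilde K_N^\mu=1/\lambda_{\min}(\widetilde H_N)$. The reverse constant $K_\mu^n:=\lambda_{\max}(\widehat H)$ satisfies $\mathbb EK_\mu^n\le D$.

Let $\hat b$ be the least squares estimator on $S$, and let $b_S$ be the $\mu$-projection of $b\in\mathrm L^2(\mu)$ on $S$. The following facts are standard, see Cohen et al (2013) and Mourtada (2022).

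**Proposition 1** *If $\widehat H$ is invertible, then*
$$\mathbb E_X\|b-\hat b\|_\mu^2\le\|b-b_S\|_\mu^2+K_n^\mu\|b-b_S\|_n^2+\frac{\sigma^2}n\operatorname{Tr}(\widehat H^{-1}).$$
*If the noise is Gaussian, the minimax risk over $b\in S$ given the design equals $\frac{\sigma^2}n\operatorname{Tr}(\widehat H^{-1})$, and is infinite if $\widehat H$ is singular. It therefore lies between $\sigma^2K_n^\mu/n$ and $\sigma^2DK_n^\mu/n$.*

**Definition 1** For $\Lambda\ge1$, the pair $(S,\mu)$ is *$(N,\Lambda)$-stable* if $\mathbb P[\widetilde K_N^\mu\le\Lambda]\ge\frac12$.

Borrowing a term from optimal design (Pukelsheim 1993), we call *information function* any map on positive semi-definite matrices of the form
$$\phi(M)=\inf_{\Theta\in\mathcal C}\operatorname{Tr}(\Theta M),$$
where $\mathcal C$ is a nonempty set of positive semi-definite matrices. Such a map is nondecreasing, positively homogeneous and superadditive. The main examples are:

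- $\phi=\lambda_{\min}$, for $\mathcal C=\{uu^\top:|u|=1\}$;
- $\phi(\widehat H)=1/K_n^\nu$, where $K_n^\nu:=\sup_t\|t\|_\nu^2/\|t\|_n^2$ for another norm $\|\cdot\|_\nu$ on $S$;
- $\phi(M)=1/\operatorname{Tr}(M^{-1})$, for $\mathcal C=\{B^2:B\succeq0,\ \operatorname{Tr}B=1\}$, by the Cauchy–Schwarz inequality.

## 3 Upper bounds on the stability constant

The results of this section hold for all $\mu_1,\dots,\mu_n$ with average $\mu$.

**Theorem 1** *Let $c:=10^{-4}$.*

1. *If $(S,\mu)$ is $(N,\Lambda)$-stable, then*
$$\mathbb P[K_n^\mu>320\Lambda]\le5\exp\left(-\frac{c\,n}{N(\Lambda\wedge\sqrt D)}\right).$$
2. *If $\phi$ is an information function and $\mathbb P[\phi(\widetilde H_N)\ge\tau]\ge\frac12$ for some $\tau>0$, then*
$$\mathbb P\big[\phi(\widehat H)<\tau/320\big]\le2\exp\left(-\frac{c\,n}{N\sqrt D}\right).$$

With Proposition 1, the first part gives a risk bound on the event $\Omega:=\{K_n^\mu\le320\Lambda\}$:
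$$\mathbb E\big[\|b-\hat b\|_\mu^2\mathbf 1_\Omega\big]\le(1+320\Lambda)\inf_{t\in S}\|b-t\|_\mu^2+320\Lambda\,\sigma^2\frac Dn .$$

*Remark 1* When $\Lambda$ is bounded, only constants are lost. Hence every i.i.d. stability theorem, whatever its proof, yields one for independent designs. This recovers the sample size $K_\mu^\infty\log(2D)$ of (1), and it also applies when $K_\mu^\infty=\infty$.

*Remark 2* The second part applies however ill-conditioned the problem is. It covers the exact variance term. It also covers $K_n^\nu=\|\widehat{\mathbf G}_{\boldsymbol m}^{-1}\|_{\rm op}$, the quantity that defines the random model collections of Dussap (2023).

With fewer observations, a polynomial bound survives.

**Theorem 2** *For each integer $k\ge1$ there is a constant $C_k$ with the following property. If $(S,\mu)$ is $(N,\Lambda)$-stable and $r\ge C_kD^{1/(2k)}$, then with probability at least $9/10$,*
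$$K_n^\mu\le C_k\,\Lambda\left(1+(1+K_\mu^n)\frac\Lambda r\right)^{k-1}.$$

The idea is as follows. An i.i.d. sample can draw twice from the same $\mu_i$, which the design never does, and this happens for a fraction about $r^{-2}$ of the indices. In a space of dimension $d$, only $O(d)$ indices can bring essentially new information (Lemma 3). So repeated draws account for $O(d/r^2)$ directions at most. We apply this $k$ times, each time to the directions that remain poorly controlled. None is left when $D/r^{2k}$ is small.

## 4 Lower bounds

**Theorem 3** *There is a universal constant $C\ge2$ with the following property. Let $k\ge1$ and*
$$n\ge N\ge CD,\qquad r\le D^{1/(2k)}/C,\qquad\Lambda\ge96r .$$
*There exist a finite set $A$, laws $\mu_1,\dots,\mu_n$ with disjoint supports, and a space $S$ of dimension $D$, such that $K_\mu^\infty\le100n$,*
$$\mathbb P\big[\widetilde K_N^\mu\le\Lambda\big]\ge\frac9{10}\qquad\text{and}\qquad\mathbb P\left[K_\mu^n\le4,\ \ K_n^\mu\ge\frac\Lambda{2000}\Big(\frac\Lambda{96r}\Big)^k\right]\ge\frac9{10}.$$

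Since the supports are disjoint, this design is an ordinary stratified sample, with one point in each of $n$ strata of equal mass. The case $k=1$ shows that the threshold $\Lambda\wedge\sqrt D$ of Theorem 1 is sharp up to a constant. The bound on $K_\mu^\infty$ shows that the phenomenon appears within a logarithmic factor of the range where (1) excludes it.

Letting $k$ grow gives a comparison at equal sample sizes.

**Corollary 1** *For every $\gamma>0$ there is a constant $\Lambda_\gamma$ such that, for all large $n$, some stratified design and some space of dimension $\lfloor\sqrt n\rfloor$ satisfy*
$$\mathbb P[\widetilde K_n^\mu\le\Lambda_\gamma]\ge\tfrac9{10},\qquad\mathbb P[K_n^\mu\ge n^\gamma]\ge\tfrac9{10}.$$

Take $b\in S$ and Gaussian noise. On the first event, least squares on the i.i.d. design has conditional risk at most $\Lambda_\gamma\sigma^2/\sqrt n$. On the second, every estimator based on the stratified design has worst-case conditional risk at least $\sigma^2n^{\gamma-1}$, even if the $\mu_i$ are known.

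Theorems 2 and 3 match. Fix $(D,N,n)$, and let $\mathcal K(\Lambda)$ be the supremum of the medians of $K_n^\mu$ over all $S,\mu_1,\dots,\mu_n$ for which $(S,\mu)$ is $(N,\Lambda)$-stable.

**Corollary 2** *Let $k\ge1$, $N\ge CD$, $r\ge 1$ and $C_{k+1}D^{1/(2k+2)}\le r\le D^{1/(2k)}/C$. For all $\Lambda\ge96r$,*
$$c_k'\,\frac{\Lambda^{k+1}}{r^k}\le\mathcal K(\Lambda)\le C_k'\,D^k\,\frac{\Lambda^{k+1}}{r^k},$$
*where $c_k',C_k'>0$ depend only on $k$. In particular, $\log\mathcal K(\Lambda)/\log\Lambda\to k+1$ as $\Lambda\to\infty$. If the supremum is restricted to designs with $\mathbb P[K_\mu^n\le4]\ge9/10$, both bounds hold without the factor $D^k$.*

## 5 Illustration with the Hermite basis

The space in Theorem 3 is built for the purpose, but the threshold $\sqrt D$ already occurs in the models used by Dussap (2023). Let $\nu$ be the Lebesgue measure on $\mathbb R^2$. Let $S=S_{(m,2)}$ be spanned by the products $\varphi_{j_1}\otimes\varphi_{j_2}$ of Hermite functions with $j_1<m$ and $j_2<2$, so that $D=2m$.

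**Proposition 2** *There is a universal constant $C$ such that, if $N\ge CD$ and $1\le r\le\sqrt D/C$, the following holds. For every $M>0$ there exist $\Lambda$ and laws $\mu_1,\dots,\mu_n$ with bounded densities on $\mathbb R^2$ such that, for $\alpha=\mu$ and for $\alpha=\nu$,*
$$\mathbb P[\widetilde K_N^\alpha\le\Lambda]\ge\tfrac9{10},\qquad\mathbb P[K_n^\alpha\ge M\Lambda]\ge\tfrac9{10}.$$

By Proposition 1, the ratio of the two variance terms is then unbounded as well, with $S$, $N$ and $n$ fixed.

## 6 Concluding remark

Replacing an independent design by an i.i.d. sample from its average is a conservative simplification, up to constants, for well-conditioned problems. For ill-conditioned problems, which non-compact domains readily produce, it requires an oversampling factor of order $\Lambda\wedge\sqrt D$.

Two points remain open. We do not know whether the factor $K_\mu^n$ in Theorem 2 is needed. It has no effect on the thresholds or on the exponent of $\Lambda$. Also, $C_k$ grows with $k$, so Theorem 2 gives no upper bound when $r$ is fixed and $D\to\infty$.

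## 7 Proofs

### 7.1 Proof of Proposition 1

Let $\Pi$ be the empirical projector on $S$. Then $\hat b-b_S=\Pi(b-b_S)+\Pi\varepsilon$. Given the design, the coefficients of $\Pi\varepsilon$ are centered with covariance $\sigma^2\widehat H^{-1}/n$. Moreover $\|\Pi(b-b_S)\|_\mu^2\le K_n^\mu\|b-b_S\|_n^2$. Pythagoras' theorem gives the upper bound.

For the lower bound, the prior $\mathcal N(0,s^2I)$ on the coefficients has Bayes risk $\operatorname{Tr}\big[(n\widehat H/\sigma^2+s^{-2}I)^{-1}\big]$. Let $s\to\infty$. □

### 7.2 Preliminary results

Let $y_1,\dots,y_n$ be independent random vectors of $\mathbb R^D$, with laws $\pi_i$. A *Poisson sample* $\mathcal P_a$ contains, independently for each $i$, a Poisson$(a)$ number of independent draws from $\pi_i$. Counting points with multiplicity, we set
$$Q_a:=\frac1a\sum_{y\in\mathcal P_a}yy^\top .$$
In Lemma 1 we take $y_i=\psi(X_i)/\sqrt n$, so that $\widehat H=\sum_iy_iy_i^\top$. In Lemmas 2 to 4, the $y_i$ are arbitrary independent vectors.

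**Lemma 1** *Suppose that $\mathbb P[\phi(\widetilde H_N)\ge\tau]\ge\frac12$. If $L\ge1$ is an integer and $a=2L/r$, then $\mathbb P[\phi(Q_a)<\tau/8]\le2e^{-L/8}$.*

*Proof* By superposition, $Q_a$ has the law of $\frac1{2LN}\sum_{l\le T}\psi(Z_l)\psi(Z_l)^\top$, where $T$ is an independent Poisson$(2LN)$ variable. By the Chernoff bound, $\mathbb P[T<LN]\le e^{-LN/4}$.

Split $Z_1,\dots,Z_{LN}$ into $L$ groups of size $N$. By Hoeffding's inequality, with probability at least $1-e^{-L/8}$, at least $L/4$ groups have a Gram matrix with $\phi\ge\tau$. If moreover $T\ge LN$, superadditivity gives $\phi(Q_a)\ge\frac1{2L}\cdot\frac L4\,\tau$. □

Now fix $k\ge1$ and let $\rho:=1/(2k+1)$. Give the indices i.i.d. labels $g_i$, uniform on $\{0,\dots,2k\}$ and independent of the $y_i$. Define a reserve and $k$ batches:
$$R:=\{i:g_i=0\},\qquad I_j:=\{i:g_i\in\{2j-1,2j\}\},\qquad H_j:=\sum_{i\in I_j}y_iy_i^\top .$$
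Let $\mathcal F_j$ be generated by $I_1,\dots,I_j$ and by the labels and vectors of these batches. Thus $\mathcal F_0$ is trivial, and $\mathcal F:=\mathcal F_k$ records everything except $(y_i)_{i\in R}$.

**Lemma 2** *Let $a\le\rho$ and $1\le j\le k$. One can construct a Poisson sample $\mathcal P_a$ such that, for every measurable $f\ge0$, possibly depending on $\mathcal F$,*
$$\mathbb E\Big[\sum_{y\in\mathcal P_a}f(y)\,\Big|\,\mathcal F\Big]\le\frac a\rho\sum_{i\in I_j}f(y_i)+\frac{a^2}\rho\sum_{i\in R}\int f\,\mathrm d\pi_i .$$

*Proof* Treat the indices independently, using fresh randomness.

- If $i\in I_j$, include $y_i$ with probability $ae^{-a}/(2\rho)$.
- If $i\in R$, include $l$ new independent draws from $\pi_i$ with probability $e^{-a}a^l/(\rho\,l!)$, for $l\ge2$. These probabilities sum to at most $a^2/(2\rho)\le1$.
- In all other cases include nothing.

After averaging over $g_i$ and $y_i$, index $i$ contributes a Poisson$(a)$ number of independent draws from $\pi_i$. The inequality follows from $\sum_{l\ge2}l\,e^{-a}a^l/l!=a(1-e^{-a})\le a^2$. □

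The next lemma is the main step. Its proof combines a leave-one-out count of leverage scores, as in Cohen et al (2015), with a supermartingale of inverse matrices. The latter is adapted from the randomized versions (Lee and Sun 2015; Cohen et al 2016) of the barrier method of Batson et al (2012).

**Lemma 3** *Let $P$ be an $\mathcal F_{j-1}$-measurable orthogonal projector of rank $d$. There is an $\mathcal F$-measurable $\beta\ge0$ with $\mathbb E[\beta\mid\mathcal F_{j-1}]\le5d$ such that, simultaneously for all $\Theta\succeq0$,*
$$\sum_{i\in R}\int\big(1\wedge y^\top P\Theta Py\big)\,\mathrm d\pi_i(y)\le2\operatorname{Tr}(\Theta PH_jP)+\beta .$$

*Proof* Condition on all the $y_i$, on the set $E:=R\cup I_j$, and on the labels outside $E$. This fixes $P$ and $z_i:=Py_i$. The labels in $E$ remain i.i.d. and uniform on $\{0,2j-1,2j\}$. We construct a set $\Delta\subset R$ such that
$$\sum_{i\in R\setminus\Delta}z_iz_i^\top\preceq2PH_jP,\qquad\mathbb E\operatorname{Card}\Delta\le5d.\tag{2}$$

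Let $I':=\{i:g_i=2j-1\}$ and $M_0:=\sum_{i\in I'}z_iz_i^\top$. With the notation of Lemma 5, set
$$\ell_i:=\ell\Big(z_i,\sum_{l\in I'\setminus\{i\}}z_lz_l^\top\Big),\qquad h_i:=\frac{\ell_i}{1+\ell_i},\qquad i\in E.$$
That lemma gives $\sum_{i\in I'}h_i=\operatorname{rank}M_0\le d$. Since $h_i$ is independent of $g_i$,
$$\mathbb E\sum_{i\in E\setminus I'}h_i=2\,\mathbb E\sum_{i\in I'}h_i\le2d.\tag{3}$$

Now condition also on $I'$, and regard $M_0$ as a positive definite operator on its range $V$. Start from $M=M_0$ and visit the indices of $E\setminus I'$ in increasing order. Before revealing $g_i$, call $i$ *light* if $z_i\in V$ and $s:=z_i^\top M^{-1}z_i\le1/4$, and *heavy* otherwise. If $i$ is heavy, leave $M$ unchanged. If it is light, replace $M$ by
$$M+2z_iz_i^\top\quad\text{if }g_i=2j,\qquad\qquad M-z_iz_i^\top\quad\text{if }g_i=0.$$
The operator $M$ stays positive definite on $V$. By the Sherman–Morrison formula, the conditional mean increment of $M^{-1}$ at a light index is
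$$\frac12\Big(\frac1{1-s}-\frac2{1+2s}\Big)M^{-1}z_iz_i^\top M^{-1}\preceq0,$$
because $s\le1/4$. Hence $\mathbb E[M^{-1}\mid I']\preceq M_0^{-1}$ at every step. By Markov's inequality,
$$\mathbb P[i\text{ is heavy}\mid I']\le1\wedge4\ell_i\le5h_i .$$
Let $\Delta$ be the set of heavy indices with label $0$. Then $\mathbb P[i\in\Delta\mid I']\le\frac52h_i$, and (3) gives the second part of (2). Positivity of the final $M$ gives the first part.

It follows from (2) that, for all $\Theta\succeq0$,
$$\sum_{i\in R}\big(1\wedge z_i^\top\Theta z_i\big)\le2\operatorname{Tr}(\Theta PH_jP)+\operatorname{Card}\Delta .$$
Integrate over $(y_i)_{i\in R}$ and take $\beta:=\mathbb E[\operatorname{Card}\Delta\mid\mathcal F]$. □

### 7.3 Proof of Theorem 1

**Lemma 4** *For every information function $\phi$, every $s>0$ and every $a\le1/3$,*
$$\mathbb P\Big[\phi\Big(\sum_iy_iy_i^\top\Big)<\frac s{20}\Big]\le2\,\mathbb P[\phi(Q_a)<s]+60a^2D .$$
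*The last term can be omitted if $\phi=\lambda_{\min}$, $\sum_i\mathbb E[y_iy_i^\top]=I$ and $a\le s/10$.*

*Proof* Use Lemma 2 with $k=j=1$, so that $\rho=1/3$. Let $p:=\mathbb P[\phi(Q_a)\ge s\mid\mathcal F]$. By Markov's inequality, $\mathbb P[p<\frac12]\le2\,\mathbb P[\phi(Q_a)<s]$.

The event to be bounded is contained in $\{\phi(H_1)<s/20\}$. Fix a realization of $\mathcal F$ in this event, and choose $\Theta\in\mathcal C$ with $\operatorname{Tr}(\Theta H_1)<s/20$. Let $f(y):=1\wedge\frac{y^\top\Theta y}{as}$. If $\phi(Q_a)\ge s$, then $\sum_{y\in\mathcal P_a}f(y)\ge1$. Lemma 2 therefore gives
$$p\le\frac3{20}+3a^2\sum_{i\in R}\int f\,\mathrm d\pi_i.\tag{4}$$
By Lemma 3 with $P=I$, the sum is at most $\frac1{10a}+\beta$. So $p\le\frac14+3a^2\beta$, and either $p<\frac12$ or $\beta\ge1/(12a^2)$. The latter has probability at most $60a^2D$.

Under the additional assumptions, take $\Theta=uu^\top$ with $|u|=1$. The sum in (4) is then at most $1/(as)$, so $p\le\frac3{20}+\frac3{10}<\frac12$. □

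*Proof (Theorem 1, part 2)* Let $y_i=\psi(X_i)/\sqrt n$, $a:=64/r$ and $J:=\lfloor r/(1408\sqrt D)\rfloor$. If $J=0$, the bound is trivial. Otherwise, draw independent uniform variables $w_i\in\{1,\dots,J\}$ and set
$$y_i^{(q)}:=\sqrt J\,y_i\mathbf 1_{w_i=q},\qquad H^{(q)}:=\sum_iy_i^{(q)}y_i^{(q)\top},\qquad\text{so that}\quad\widehat H=\frac1J\sum_{q=1}^JH^{(q)} .$$
By Poisson thinning, the matrix $Q_{aJ}$ of the family $(y_i^{(q)})_i$ has the same law as the matrix $Q_a$ of $(y_i)_i$. Also $aJ\le1/(22\sqrt D)$. Lemma 1 with $L=32$ and Lemma 4 give
$$\mathbb P[\phi(H^{(q)})<\tau/160]\le4e^{-4}+\tfrac{60}{484}\le\tfrac14 .$$

Let $F(M):=1+2\cdot\mathbf 1_{\phi(M)<\tau/160}$, a nonincreasing function. We claim that
$$\mathbb E\prod_qF(H^{(q)})\le\prod_q\mathbb EF(H^{(q)})\le(3/2)^J.\tag{5}$$
This follows from the zero-one argument of Dubhashi and Ranjan (1998). Fix $i$ and condition on all other indices. We can write $F(H^{(q)})=c_q(1-e_q)$, where $c_q>0$ is fixed and $e_q\in[0,1]$ is a function of $y_i^{(q)}$ that vanishes at $0$. At most one $e_q$ is nonzero, so
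$$\mathbb E\prod_q(1-e_q)=1-\sum_q\mathbb Ee_q\le\prod_q(1-\mathbb Ee_q).$$
Thus replacing $y_i^{(1)},\dots,y_i^{(J)}$ by independent vectors with the same marginals can only increase the left side of (5). Doing so for each $i$ in turn proves (5).

If $\phi(\widehat H)<\tau/320$, then by superadditivity at least $J/2$ of the factors $F(H^{(q)})$ equal $3$. By (5) and Markov's inequality, this has probability at most $(\sqrt3/2)^J\le2\exp(-10^{-4}r/\sqrt D)$. □

*Proof (Theorem 1, part 1)* If $\Lambda\ge\sqrt D$, apply part 2 to $\lambda_{\min}$. Otherwise let $L:=\lfloor r/(160\Lambda)\rfloor$, which we may assume positive. Set $a:=2L/r$ and $s:=1/(8\Lambda)$, so that $a\le s/10$. Lemmas 1 and 4 give
$$\mathbb P[K_n^\mu>160\Lambda]\le4e^{-L/8}\le5e^{-r/(1280\Lambda)}.\qquad\square$$

### 7.4 Proof of Theorem 2

Take $y_i=\psi(X_i)/\sqrt n$ and the $k$ batches of Section 7.2. Set $\Lambda':=8\Lambda$, $L:=\lceil8\log(80k)\rceil$ and $a:=2L/r$. If $C_k$ is large enough, then
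$$a\le\rho,\qquad400k\,a^2/\rho<D^{-1/k}.\tag{6}$$
Define
$$\gamma_j:=1\wedge\frac\rho{80a\Lambda'(1+\|H_j\|_{\rm op})},\qquad\lambda_1:=\frac\rho{80\Lambda'},\qquad\lambda_j:=\gamma_j\lambda_{j-1}\quad(j\ge2).$$
Let $P_j$ be the spectral projector of $T_j:=H_1+\dots+H_j$ on $[0,\lambda_j)$, and let $d_j$ be its rank. Both are $\mathcal F_j$-measurable. Put $P_0:=I$ and $d_0:=D$. We show that $d_k=0$ with probability at least $9/10$.

*Step 1: the range of $P_j$ is almost contained in that of $P_{j-1}$.* Let $u$ be a unit vector in the range of $P_j$, and let $z:=(I-P_{j-1})u$. If $j=1$, then $z=0$. If $j\ge2$, then
$$\lambda_{j-1}|z|^2\le u^\top T_{j-1}u\le u^\top T_ju\le\lambda_j .$$
In both cases $|z|^2\le\gamma_j$. Moreover $u^\top H_ju\le\lambda_j$, so $(u-z)^\top H_j(u-z)\le2\lambda_j+2\|H_j\|_{\rm op}\gamma_j$. Summing over an orthonormal basis of the range of $P_j$, we get
$$\begin{gathered}\operatorname{Tr}(P_jH_j)\le d_j\lambda_j,\qquad\operatorname{Tr}\big(P_j(I-P_{j-1})\big)\le d_j\gamma_j,\\ \operatorname{Tr}(P_jP_{j-1}H_jP_{j-1})\le2d_j\big(\lambda_j+\|H_j\|_{\rm op}\gamma_j\big).\end{gathered}\tag{7}$$

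*Step 2: the rank decreases.* Use Lemma 2 for batch $j$, and set
$$p_j:=\mathbb P[\lambda_{\min}(Q_a)\ge1/\Lambda'\mid\mathcal F],\qquad f(y):=1\wedge\frac{\Lambda'}a|P_jy|^2 .$$
When $\lambda_{\min}(Q_a)\ge1/\Lambda'$, Lemma 6 applied in the range of $P_j$ gives $\sum_{y\in\mathcal P_a}f(y)\ge d_j$. Hence
$$p_jd_j\le\frac{\Lambda'}\rho\operatorname{Tr}(P_jH_j)+\frac{a^2}\rho\sum_{i\in R}\int f\,\mathrm d\pi_i .$$
To bound the integrals, write
$$f(y)\le\Big(1\wedge\frac{2\Lambda'}a|P_jP_{j-1}y|^2\Big)+\frac{2\Lambda'}a|P_j(I-P_{j-1})y|^2 .$$
For the first term, apply Lemma 3 with $P=P_{j-1}$ and $\Theta=2\Lambda'P_j/a$, and call $\beta_j$ the resulting variable. For the second, use $\sum_i\int yy^\top\mathrm d\pi_i=I$. With (7), we obtain
$$\begin{aligned}p_jd_j&\le\frac{\Lambda'}\rho d_j\lambda_j+\frac{8a\Lambda'}\rho d_j\big(\lambda_j+(1+\|H_j\|_{\rm op})\gamma_j\big)+\frac{a^2}\rho\beta_j\\&\le\Big(\frac1{80}+\frac1{10}+\frac1{10}\Big)d_j+\frac{a^2}\rho\beta_j .\end{aligned}$$
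Consequently $d_j\le4a^2\beta_j/\rho$ on the event $\{p_j\ge\frac12\}$.

*Step 3: conclusion.* By Lemma 1 and Markov's inequality, $\mathbb P[p_j<\frac12]\le4e^{-L/8}\le\frac1{20k}$. By Lemma 3 and the conditional Markov inequality, $\mathbb P[\beta_j>100k\,d_{j-1}]\le\frac1{20k}$. So with probability at least $9/10$,
$$d_j\le\frac{400k\,a^2}\rho\,d_{j-1}\qquad\text{for all }j\le k.$$
By (6), this forces $d_k<1$, and therefore $\widehat H\succeq T_k\succeq\lambda_kI$. Since $\|H_j\|_{\rm op}\le K_\mu^n$, we conclude that
$$K_n^\mu\le\frac1{\lambda_k}\le\frac{640\Lambda}\rho\left(1\vee\frac{1280L}\rho\,(1+K_\mu^n)\frac\Lambda r\right)^{k-1}.\qquad\square$$

### 7.5 Proofs of Section 4

The construction iterates the incidental parameters of Neyman and Scott (1948). A stratum carries its own nuisance parameter, which absorbs one observation but cancels in the difference of two. The parameters of interest at one level serve as nuisance parameters at the next.

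*Proof (Theorem 3)* Let $C_0\ge2$ be a large universal constant, and take $C$ large compared with $C_0$. Set
$$B:=\lceil C_0r^2\rceil,\qquad\Lambda_0:=\Lambda/96,\qquad\eta^2:=r/\Lambda_0\le1 .$$
Then $2B^k\le(4C_0r^2)^k\le D$. Write $\mathbb R^D=E_0\oplus\dots\oplus E_k$ as a sum of coordinate subspaces, with $d_j:=\dim E_j=B^{k-j}$ for $j\ge1$. Thus $d_k=1$ and $d_0:=\dim E_0\ge B^k$. Let $(e_{j,i})_i$ be the coordinate basis of $E_j$. For $u\in\mathbb R^D$, let $u_j$ be its component in $E_j$ and $u_{j,i}$ its coordinates.

*The design.* There are three kinds of strata.

- For $1\le j\le k$ and $i\le Bd_j$, one stratum *of level $j$* has the law of
$$\sqrt n\Big(e_{j-1,i}+\frac\eta{\sqrt{Bd_j}}\,\xi\Big),$$
where $\xi$ is a vector of independent random signs in $E_j$.
- One *rare* stratum gives $10\sqrt n\,e_{k,1}$ with probability $1/100$, and $0$ otherwise.
- The remaining $n_0$ *background* strata have the law of $\xi/\sqrt{\Lambda_0}$, where $\xi$ is a sign vector in $E_0$.

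We have $n_0\ge n-2B^k\ge n/2$. We attach to each point the number of its stratum, which makes the supports disjoint, and we let $A$ be their union. The space $S$ consists of the linear forms $t_u(x)=\langle u,x\rangle$. A direct computation gives
$$\|t_u\|_\mu^2=\sum_{j=1}^k\sum_{i\le Bd_j}u_{j-1,i}^2+\eta^2\sum_{j=1}^k|u_j|^2+|u_k|^2+\frac{n_0}{n\Lambda_0}|u_0|^2\le2|u|^2.\tag{8}$$
This form is diagonal and positive definite. By the Cauchy–Schwarz inequality, $t_u(x)^2/\|t_u\|_\mu^2$ is at most $2n$, $100n$ and $2D$ on the three kinds of strata respectively. Hence $K_\mu^\infty\le100n$.

*The i.i.d. sample.* Generate each $Z_l$ by first choosing a stratum uniformly. Let $M_0$ be the number of background draws, and let $M_j$ be the number of strata of level $j$ chosen at least twice. By Hoeffding's inequality and Lemma 7,
$$M_0\ge\frac N4,\qquad M_j\ge\frac{Bd_j}{24r^2}\ge\frac{C_0d_j}{24}\quad(1\le j\le k),$$
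except with probability at most $e^{-N/8}+\sum_{j\ge1}48/(C_0d_j)$.

The first two points $Z,Z'$ drawn from a stratum of level $j$ satisfy
$$t_u(Z)^2+t_u(Z')^2\ge\tfrac12\big(t_u(Z)-t_u(Z')\big)^2=\frac{n\eta^2}{Bd_j}\langle\zeta,u_j\rangle^2,\qquad\zeta:=\frac{\xi-\xi'}{\sqrt2}.$$
Given the choice of strata, apply Theorem 4 to these vectors $\zeta$ at each level, and to the background vectors. For all $u$, we get
$$\frac1N\sum_{l=1}^Nt_u(Z_l)^2\ge\frac{|u_0|^2}{8\Lambda_0}+\frac{\eta^2}{48r}\sum_{j=1}^k|u_j|^2\ge\frac{|u|^2}{48\Lambda_0}\ge\frac{\|t_u\|_\mu^2}\Lambda ,$$
except with additional probability at most $2e^{-c_\star N/4}+\sum_{j\ge1}2e^{-c_\star C_0d_j/24}$. The numbers $d_1,\dots,d_k$ are distinct powers of $B\ge2$. So the total failure probability is below $1/10$ for large $C_0$ and $C$, uniformly in $k$.

*The stratified sample.* Let $\xi_{j,i}$ be the sign vector observed in stratum $(j,i)$. With probability $99/100$, the rare stratum gives $0$. By Theorem 4, with probability at least $99/100$, the empirical second-moment matrix of the sign vectors is at most $2I$ at each level and in the background. On these two events, the inequality $(x+y)^2\le2x^2+2y^2$ and (8) give $K_\mu^n\le4$.

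Now define $u$ by $u_k:=e_{k,1}$ and, for $j=k,\dots,1$,
$$u_{j-1}:=-\frac\eta{\sqrt{Bd_j}}\sum_{i\le Bd_j}\langle\xi_{j,i},u_j\rangle\,e_{j-1,i}.$$
Then $t_u$ vanishes at all the observed points of levels $1,\dots,k$, and $\|t_u\|_\mu^2\ge1$ by (8). Since $u_j$ is independent of the signs of level $j$, we have $\mathbb E|u_{j-1}|^2=\eta^2\,\mathbb E|u_j|^2$. Hence $\mathbb E|u_0|^2=\eta^{2k}$.

The background is independent of $u$, so its contribution to $\|t_u\|_n^2$ has mean at most $\eta^{2k}/\Lambda_0$. With probability at least $19/20$, it is at most $20\eta^{2k}/\Lambda_0$. On the intersection of the three events,
$$K_n^\mu\ge\frac{\Lambda_0}{20\,\eta^{2k}}\ge\frac\Lambda{2000}\Big(\frac\Lambda{96r}\Big)^k.\qquad\square$$

*Proof (Corollary 1)* Apply Theorem 3 with $N=n$, $D=\lfloor\sqrt n\rfloor$, $k=\lfloor\log D/(2\log C)\rfloor$ and $\Lambda_\gamma=2000\,C^{5\gamma}$. For large $n$ we have $k\ge\log n/(5\log C)$, so the lower bound is at least $C^{5\gamma k}\ge n^\gamma$. □

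*Proof (Corollary 2)* The lower bounds follow from Theorem 3. For the upper bounds, apply Theorem 2 with $k+1$ in place of $k$. In the unrestricted case, use also $\mathbb P[K_\mu^n>10D]\le1/10$. □

### 7.6 Proof of Proposition 2

Let $q:=m-1$. The elements of $S$ are the functions $t(x)=\big(V(x_1)+x_2W(x_1)\big)e^{-|x|^2/2}$, where $V$ and $W$ are polynomials of degree at most $q$. Set $U(s):=V(s)+s^qW(s)$, which has degree at most $D-2$. Then
$$t(x)=\big(U(s)+hW(s)\big)e^{-|x|^2/2}\qquad\text{at }x=(s,s^q+h).$$
For $l\ge1$, the coefficient of $s^l$ in $W$ is the coefficient of $s^{q+l}$ in $U$. Hence $|t|^2:=|U|^2+W(0)^2$ defines a norm on $S$, where $|U|$ is the Euclidean norm of the coefficients.

Let $T\ge1$ and $\delta\in(0,1]$. Define the design as follows.

- For $i\le m$, $X_i=(i,i^q+\delta\xi_i)$, where $\xi_i$ is a random sign.
- For $m<i<n$, $X_i=(s,s^q)$ with $s$ uniform on $[T,T+1]$. We say that such a point lies *on the arc*.
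- The point $X_n$ has this last law with probability $99/100$, and is standard Gaussian otherwise.

Below, the constants $c_1,c_2,\dots>0$ may depend on $(m,N,n)$, but not on $T$ or $\delta$. The basis is bounded and $\mu$ has a fixed Gaussian component, so
$$c_1|t|^2\le\|t\|_\alpha^2\le c_2|t|^2,\qquad\alpha\in\{\mu,\nu\}.\tag{9}$$

*The i.i.d. sample.* By Lemma 7, except with probability $96/C^2$, at least $C^2/48$ indices $i\le m$ are chosen at least twice. Each of them independently yields opposite signs with probability at least $1/2$. Also, each draw falls on the arc with probability at least $1/2$. So for large $C$, with probability at least $19/20$, the sample contains both points $(i,i^q\pm\delta)$ for some $i\le m$, and at least $D$ distinct points on the arc.

The points on the arc then contribute a positive definite quadratic form in $U$, whose law does not depend on $\delta$. There is thus $\kappa_T>0$ such that, with probability at least $9/10$, for some $i\le m$ and all $t\in S$,
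$$\frac1N\sum_lt(Z_l)^2\ge\kappa_T|U|^2+c_3\delta^2W(i)^2 .$$
Since $|W(i)-W(0)|\le c_4|U|$, the choice $\delta^2:=\kappa_T\wedge1$ gives, on the same event,
$$\frac1N\sum_lt(Z_l)^2\ge c_5\delta^2|t|^2\qquad\text{for all }t\in S.\tag{10}$$

*The heterogeneous sample.* Take $W=1$, and let $U$ be the polynomial of degree at most $q$ with $U(i)=-\delta\xi_i$ for $i\le m$. The corresponding $t$ vanishes at $X_1,\dots,X_m$, and satisfies $|t|\ge1$ and $|U|\le c_6\delta$. With probability $99/100$ all the other points lie on the arc, and then
$$\|t\|_n^2\le\omega_T\,\delta^2|t|^2,\qquad\omega_T:=c_7(T+1)^{2q}e^{-T^2}.\tag{11}$$

Finally, add to each non-Gaussian point an independent vector, uniform on a small disc. The laws now have bounded densities, and (9) still holds. Since $t^2$ is $c_8|t|^2$-Lipschitz, a small enough radius preserves (10) and (11) up to a factor $2$. With $\Lambda:=2c_2/(c_5\delta^2)$, we obtain on the respective events
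$$\widetilde K_N^\alpha\le\Lambda,\qquad K_n^\alpha\ge\frac{c_1c_5}{4c_2\,\omega_T}\,\Lambda .$$
Since $\omega_T\to0$, it remains to take $T$ large. □

## A Linear algebra

**Lemma 5** *For $M\succeq0$, let $\ell(z,M):=z^\top M^+z$ if $z$ is in the range of $M$, and $\ell(z,M):=\infty$ otherwise. Then $z^\top(M+zz^\top)^+z=\ell/(1+\ell)$, with $\infty/\infty=1$.*

*Proof* Apply the Sherman–Morrison formula to $M+\lambda I$ and let $\lambda\downarrow0$. □

**Lemma 6** *If $w_l\in\mathbb R^d$ and $\sum_lw_lw_l^\top\succeq I$, then $\sum_l(1\wedge|w_l|^2)\ge d$.*

*Proof* Suppose that exactly $s$ vectors have norm greater than $1$. Taking the trace on their orthogonal complement shows that the squared norms of the others sum to at least $d-s$. □

## B Concentration inequalities

The following is a special case of Theorem 5.39 in Vershynin (2012).

**Theorem 4** *There are universal constants $c_\star,C_\star>0$ with the following property. Let $\zeta_1,\dots,\zeta_M\in\mathbb R^d$ have independent centered coordinates, of variance $1$ and bounded by $\sqrt2$. If $M\ge C_\star d$, then with probability at least $1-2e^{-c_\star M}$,*
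$$\tfrac12I\preceq\frac1M\sum_{l=1}^M\zeta_l\zeta_l^\top\preceq2I .$$

## C Combinatorics

**Lemma 7** *Throw $N$ balls independently and uniformly into $n$ boxes, where $2\le N\le n$. Among $m$ given boxes, let $M$ be the number that receive at least two balls. Then $\mathbb P[M<m/(24r^2)]\le48r^2/m$.*

*Proof* A box receives exactly two balls with probability $\binom N2n^{-2}(1-1/n)^{N-2}\ge1/(4er^2)$. Hence $\mathbb EM\ge m/(12r^2)$. Given that one box receives $l$ balls, the count of another is binomial with $N-l$ trials, and so is stochastically decreasing in $l$. The indicators that make up $M$ are therefore negatively correlated, and $\operatorname{Var}M\le\mathbb EM$. Chebyshev's inequality concludes. □
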